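# The Necessity and the Price of Variance Weighting for Gap-Dependent Regret in Linear MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Zheng and Xue (2026) proved that LSVI-UCB++ has expected regret $\tilde O(d^2H^3/\Delta_{\min}+d^6H^5)$ in linear MDPs with dimension $d$, horizon $H$ and minimum gap $\Delta_{\min}$. The algorithm weights its regression samples by estimated variance. We show that weighting is necessary for the factor $H^3$, and that the additive term is really incurred.

First, optimistic value iteration with unweighted least squares has regret $\Omega(dH^4/\Delta_{\min})$ for every valid bonus that decays with the sample size, whatever its shape. This separates linear from tabular MDPs, where a Bernstein bonus suffices. For ellipsoidal bonuses the bound rises to $\Omega(d^2H^4/\Delta_{\min})$ and covers all weights computed from the features alone. The exponent of $H$ is exact, since we also show that LSVI-UCB attains $\tilde O(d^3H^4/\Delta_{\min})$. Second, the worst-case gap-dependent regret of LSVI-UCB++ is $\tilde\Theta(d^2H^3/\Delta_{\min}+d^5H^5\min\{d,1/\Delta_{\min}\})$. The upper and lower bounds differ by one logarithmic factor, and the hard instance is deterministic.

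## 1 Introduction

Least-squares value iteration with an exploration bonus is the standard approach to reinforcement learning (RL) in linear Markov decision processes (MDPs). LSVI-UCB (Jin et al., 2020) uses ordinary ridge regression and has regret $\tilde O(\sqrt{d^3H^4K})$ over $K$ episodes. LSVI-UCB++ (He et al., 2023) reaches the minimax rate $\tilde O(d\sqrt{H^3K})$ for large $K$ by weighting each sample with the inverse of an estimated variance, a device introduced to RL by Zhou et al. (2021).

When every positive action gap is at least $\Delta_{\min}$, regret is polylogarithmic in $K$. He et al. (2021) proved $\tilde O(d^3H^5/\Delta_{\min})$ for LSVI-UCB, and Zhang et al. (2026) proved $\tilde O(d^2H^3/\Delta_{\min}+d^6H^5)$ for LSVI-UCB++. The latter paper also defines *persistent ellipsoidal optimism*, a class that contains both algorithms. It proves a lower bound of $\Omega(d^2H^3/\Delta_{\min})$ for this class and of $\Omega(dH^3\log K/\Delta_{\min})$ for all algorithms.

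These lower bounds do not distinguish weighted from unweighted regression. In tabular MDPs, plain empirical averages with a Bernstein bonus give the optimal horizon dependence, both in the worst case (Azar et al., 2017) and under a gap (Chen et al., 2025). One may hope that a well-designed bonus does the same in linear MDPs. This would be useful, because the term $d^6H^5$ arises from estimating the weights, and it dominates unless $\Delta_{\min}\le d^{-4}H^{-2}$. We therefore ask:

> *Can a better bonus replace variance weighting, and does LSVI-UCB++ really pay $d^6H^5$ for its weights?*

The answers are no and yes.

**Our contributions.**

(i) **A lower bound for arbitrary bonuses.** Suppose that the regression weights vary by a factor of at most $\rho$. Every valid, decaying bonus then leads to regret $\Omega(dH^4/(\rho^3\Delta_{\min}))$, even if it depends on the whole history (Theorem 3.2).

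(ii) **The exact horizon dependence of unweighted optimism.** For ellipsoidal bonuses with weights that ignore the outcomes, we raise the structural lower bound of Zhang et al. (2026) by a factor of $H$ (Theorem 3.3). We also lower the upper bound for LSVI-UCB by a factor of $H$ (Theorem 3.4). The two meet at $H^4$.

(iii) **The exact regret of LSVI-UCB++.** We determine it up to one logarithmic factor for every gap in $(0,1/2]$ (Theorem 3.5). The term $d^6H^5$ is attained whenever $\Delta_{\min}\le1/d$.

| Algorithm | Earlier bounds | This paper |
|---|---|---|
| Any bonus, bounded weight ratio | $\Omega(dH^3\log K/\Delta_{\min})$ | $\Omega(dH^4/\Delta_{\min})$ |
| Ellipsoidal bonus, feature-based weights | $\Omega(d^2H^3/\Delta_{\min})$ | $\Omega(d^2H^4/\Delta_{\min})$ |
| LSVI-UCB | $\tilde O(d^3H^5/\Delta_{\min})$ | $\tilde O(d^3H^4/\Delta_{\min})$ |
| LSVI-UCB++ | $\Omega(d^2H^3/\Delta_{\min})$ and $\tilde O(d^2H^3/\Delta_{\min}+d^6H^5)$ | $\tilde\Theta(d^2H^3/\Delta_{\min}+d^5H^5\min\{d,1/\Delta_{\min}\})$ |

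*Table 1: Worst-case expected regret at a given minimum gap. The theorems state the ranges of $\Delta_{\min}$ and $K$.*

(iv) **Technical novelty.**

**Arbitrary bonuses.** An information-theoretic argument alone cannot give $H^4$, since $H^3$ is achievable. We instead use episodes with zero regret to contaminate the regression. They contain high-variance transitions whose features share a redundant direction with a low-variance path. Unweighted regression carries their noise onto that path, and a valid bonus prevents the errors from cancelling along it.

**LSVI-UCB++.** Uncertainty at later steps lowers the pessimistic values. This lowers the weights at earlier steps, which keeps those steps uncertain. We exhibit a profile of uncertainties, linear in the remaining horizon, that sustains itself under this feedback.

## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$, $\|x\|_A=\sqrt{x^\top Ax}$ and $\iota=\log(1+dHK)$. The letters $c$ and $C$ denote small and large positive universal constants.

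**Episodic Markov decision processes.** We use the model of Zhang et al. (2026). There are $K$ episodes of $H$ steps. Rewards $r_h(s,a)\in[0,1]$ are known, the kernels $\mathbb P_h$ are unknown, and an adversary chooses the initial states. Let $V_h^\pi$, $V_h^\star$ and $Q_h^\star$ be the usual value functions, and define
$$\mathcal B_hV(s,a)=r_h(s,a)+\mathbb E_{s'\sim\mathbb P_h(\cdot|s,a)}V(s'),\qquad \mathrm{Regret}=\sum_{k=1}^K(V_1^\star-V_1^{\pi^k})(s_1^k).$$

**Suboptimality gap.** Let $\Delta_h(s,a)=V_h^\star(s)-Q_h^\star(s,a)$, and let $\Delta_{\min}$ be the infimum of its positive values over all $(s,a,h)$. The performance-difference identity gives
$$\mathbb E[\mathrm{Regret}]=\mathbb E\sum_{k,h}\Delta_h(s_h^k,a_h^k).\tag{1}$$

**Linear Markov decision processes.** We assume $\mathbb P_h(\cdot|s,a)=\langle\phi(s,a),\theta_h(\cdot)\rangle$. The known features satisfy $\|\phi(s,a)\|_2\le1$, and the signed measures satisfy $\|\theta_h(B)\|_2\le\sqrt d$ for every measurable $B$. We abbreviate $\phi_{k,h}=\phi(s_h^k,a_h^k)$. An *instance* is a linear MDP together with a sequence of initial states fixed in advance.

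## 3 Theoretical Guarantees

### 3.1 Algorithm Review

The following class is that of Zhang et al. (2026, Definition H.1), with the shape of the bonus left free.

**Definition 3.1 (Least-squares optimism).** Fix $\lambda,\beta>0$, $0<\alpha_-\le\alpha_+$ and $\kappa\ge1$. A possibly randomized algorithm is *least-squares optimistic* if the following hold.

1. **Weights.** It chooses $\alpha_{k,h}\in[\alpha_-,\alpha_+]$ before seeing $s_{h+1}^k$. Put
$$\Lambda_{k,h}=\lambda I+\sum_{\ell<k}\alpha_{\ell,h}\phi_{\ell,h}\phi_{\ell,h}^\top,\qquad R_{k,h}[F](s,a)=\phi(s,a)^\top\Lambda_{k,h}^{-1}\sum_{\ell<k}\alpha_{\ell,h}\phi_{\ell,h}F(s_{h+1}^\ell).$$
2. **Updates.** It recomputes its values at the start of some episodes, called updates. Let $u(k)\le k$ be the latest update, with $u(k)=0$, $\Lambda_{0,h}=\lambda I$ and $Q_{0,h}=H$ if there is none. Then $\Lambda_{k,h}\preceq\kappa\Lambda_{u(k),h}$.
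3. **Prediction.** At update $u$ it computes $\widehat{\mathcal B}_{u,h}=r_h+R_{u,h}[V_{u,h+1}]$. Alternatively, for MDPs with linear rewards, it includes the reward in the regression target.
4. **Bonus.** Its candidate is $\widetilde Q_{u,h}=\min\{\widehat{\mathcal B}_{u,h}+b_{u,h},H\}$, where $b_{u,h}$ is any history-dependent function with $0\le b_{u,h}(s,a)\le\beta\|\phi(s,a)\|_{\Lambda_{u,h}^{-1}}$.
5. **Policy.** $Q_{u,h}$ is either the newest candidate or the minimum of all candidates so far. Also $V_{u,h}=\max_aQ_{u,h}$ and $V_{u,H+1}=0$. Episode $k$ is greedy for $Q_{u(k),h}$, with a fixed tie-breaking rule.
6. **Calibration.** Let $\mathrm{err}_{u,h}=\widehat{\mathcal B}_{u,h}-\mathcal B_hV_{u,h+1}$. Let $\mathcal E$ be the event that $|\mathrm{err}_{u,h}(s,a)|\le b_{u,h}(s,a)$ for all updates and all $(s,a,h)$. On every instance, $\mathbb P(\mathcal E)\ge15/16$.

The algorithm is *ellipsoidal* if the upper bound on $b_{u,h}$ in item 4 is an equality. Its *weight ratio* is $\rho=\alpha_+/\alpha_-$.

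The parameter $\beta$ may be arbitrarily large. In Theorems 3.2 and 3.3 it affects only the required number of episodes, through
$$K_0(\Delta)=\Big\lceil\frac{\kappa}{\alpha_-}\Big(\lambda+\frac{4H^2\beta^2}{\Delta^2}\Big)\Big\rceil .$$
Some decay condition of this kind is needed. Without one, an algorithm could bypass its regression by giving a huge bonus to whichever action it wished to play.

**LSVI-UCB** is ellipsoidal with $\lambda=\alpha_\pm=\kappa=1$. With $\beta=\Theta(dH\sqrt\iota)$, calibration fails with probability at most $1/(HK)$ (Jin et al., 2020, Lemmas B.3 and B.4).

**LSVI-UCB++** means Algorithm 1 of Zhang et al. (2026), tuned as in their Theorem 3.1. Thus $\lambda=H^{-2}$, $\beta=\Theta(\sqrt d\,\iota)$ and $\bar\beta=\Theta(d^{3/2}H\iota)$, with $\beta,\bar\beta\ge\sqrt d$. It adds the reward outside the regression and keeps the minimum of its candidates. We write $V_{k,h}$ for the values in use in episode $k$.

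It also keeps pessimistic values $\check V_{k,h}=\max_a\check Q_{k,h}$. These start at zero and change only at updates, where
$$\check Q_{k,h}=\max\big\{r_h+R_{k,h}[\check V_{k,h+1}]-\bar\beta\|\phi\|_{\Lambda_{k,h}^{-1}},\ \check Q_{k-1,h},\ 0\big\}.$$
With all terms evaluated at $(s_h^k,a_h^k)$, its weights satisfy
$$\alpha_{k,h}^{-1}\ge\bar{\mathbb V}_{k,h}+D_{k,h}+H,\tag{2}$$
$$\bar{\mathbb V}_{k,h}=\big[R_{k,h}[V_{k,h+1}^2]\big]_{[0,H^2]}-\big(\big[R_{k,h}[V_{k,h+1}]\big]_{[0,H]}\big)^2,$$
$$D_{k,h}=\min\Big\{4d^3H^2\Big(R_{k,h}[V_{k,h+1}-\check V_{k,h+1}]+2\bar\beta\|\phi_{k,h}\|_{\Lambda_{k,h}^{-1}}\Big),\ d^3H^3\Big\},$$
where the interval subscripts denote truncation. By their Appendix H.7 and Lemma E.1, the algorithm is ellipsoidal with $\alpha_-=1/(5d^3H^3)$, $\alpha_+=1/H$ and $\kappa=2$, and calibration fails with probability at most $1/(HK)$.

### 3.2 A Structural Lower Bound for Arbitrary Bonuses

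**Theorem 3.2.** *Consider a least-squares optimistic algorithm with weight ratio $\rho$. Suppose that*
$$d\ge8,\qquad H\ge C\rho^2,\qquad0<\Delta\le c\min\{1,\alpha_-/\lambda\},\qquad K\ge2K_0(\Delta)+dH^5/\Delta^2 .$$
*Then there is a finite two-action instance with $\Delta_{\min}=\Delta$ on which*
$$\mathbb E[\mathrm{Regret}]\ge c\,\frac{dH^4}{\rho^3\Delta}.$$

The proof is in Appendix C. Consider an algorithm in the class whose parameters and their inverses are at most polynomial in $d$, $H$ and $\log K$. By the theorem, it can guarantee $\tilde O(d^2H^3/\Delta_{\min}+\mathrm{poly}(d,H))$ only if $\rho=\tilde\Omega((H/d)^{1/3})$. Bernstein bonuses, sandwich covariance estimates and knowledge of the true variances do not change this conclusion. Equal treatment of the samples has to be abandoned in the regression itself.

### 3.3 The Horizon Dependence of Ellipsoidal Optimism

For ellipsoidal bonuses, a wide range of weights is still not enough. Say that an algorithm has *sensitivity* $\gamma\ge1$ if there are deterministic positive functions $f_h$ such that, on every run in every instance,
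$$f_h(\phi_{1,h},\dots,\phi_{k,h})\le\alpha_{k,h}\le\gamma f_h(\phi_{1,h},\dots,\phi_{k,h}).$$
One can always take $\gamma=\rho$. Weights based on leverage scores, visit counts or the episode index have $\gamma=1$, however large $\rho$ is.

**Theorem 3.3.** *Consider an ellipsoidal algorithm with sensitivity $\gamma$, where $\kappa\gamma\le H$. Suppose that $d,H\ge8$, $0<\Delta\le c$ and $K\ge K_0(\Delta)+d^2H^4/\Delta^2$. Then there is a finite two-action instance with $\Delta_{\min}=\Delta$ on which*
$$\mathbb E[\mathrm{Regret}]\ge c\,\frac{d^2H^4}{\kappa\gamma\Delta}.$$

The proof is in Appendix D. At $\kappa\gamma=H$ the bound has the order of the one in Zhang et al. (2026). For LSVI-UCB and large $K$, taking $\Delta=CdH^2\sqrt{\iota/K}$ gives regret $\Omega(dH^2\sqrt{K/\iota})$. The factor $H^2$ in its worst-case guarantee is therefore also necessary.

The next result, proved in Appendix E, shows that neither theorem holds with a larger power of $H$ at $\rho=1$.

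**Theorem 3.4.** *Consider a least-squares optimistic algorithm with $\beta\ge H\sqrt{d\lambda}$. If $\mathbb P(\mathcal E)\ge1-1/(HK)$, then*
$$\mathbb E[\mathrm{Regret}]\le\frac{4\kappa\beta^2dH^2}{\Delta_{\min}}\Big(\frac1{\alpha_-}+\frac1\lambda\Big)\log\Big(1+\frac{\alpha_-K}{\lambda d}\Big)+1.$$
*This is $O(d^3H^4\iota^2/\Delta_{\min})$ for LSVI-UCB and $O(d^5H^5\iota^3/\Delta_{\min})$ for LSVI-UCB++.*

### 3.4 The Gap-Dependent Regret of LSVI-UCB++

**Theorem 3.5.** *Let $d,H\ge8$ and $0<\Delta\le1/2$, and put*
$$\Psi=\frac{d^2H^3}{\Delta}+d^5H^5\min\Big\{d,\frac1\Delta\Big\}.$$
*LSVI-UCB++ has expected regret at most $C\iota^3\Psi$ on every linear MDP with $\Delta_{\min}=\Delta$. If $K\ge Cd^5H^5\iota^2/\Delta^2$, there is a deterministic two-action instance with one-hot features and $\Delta_{\min}=\Delta$ on which its regret is at least $c\iota^2\Psi$.*

The proof is in Appendix F. The theorem has three consequences.

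- For $\Delta\le1/d$, no analysis can improve either term of the bound of Zhang et al. (2026) by more than a factor of order $\iota$.
- At $\Delta=1/d$, the regret is $\Omega(d^6H^5)$ as soon as $K\ge Cd^7H^5\iota^2$. From there on, the minimax rate $d\sqrt{H^3K}$ is not attained until $K$ is of order $d^{10}H^7$, up to logarithms.
- On the hard instance, LSVI-UCB beats LSVI-UCB++ by a factor $\Omega(\min\{d^2H,d^3H\Delta\})$, by Theorem 3.4. Theorem 3.3 reverses the worst-case comparison, up to logarithms, when $\Delta\ll d^{-4}H^{-1}$.

## 4 Proof Sketch of Theorem 3.2

Take unit weights. The learner chooses between a safe action of value $\Delta$ and a chain of value zero. At each step the chain moves to one of two equivalent states $c^+$ and $c^-$ with equal probability. Their features are basis vectors $e^+$ and $e^-$, so the direction $e^+-e^-$ has no effect on any transition.

We attach this direction to a state $z$ that flips a fair coin between a rewarding and an unrewarding absorbing state. Episodes with zero regret visit $z$ about $N$ times at each of $\Theta(H)$ steps. Each coin flip changes the regression target by order $H$, so the fitted values at $c^+$ and $c^-$ are pushed apart by order $H/\sqrt N$. The nearly noiseless samples from the chain cannot undo this until there are about $N$ of them.

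One of the two states is thus overestimated and the other is underestimated. A valid bonus must lift the second one, and it cannot lower the first. Every affected step therefore adds order $H/\sqrt N$ to the value of the chain. The total $H^2/\sqrt N$ exceeds $\Delta$ for $N\asymp H^4/\Delta^2$, so the learner enters the chain $N$ times. Using $\Theta(d)$ chains gives regret of order $dH^4/\Delta$.

The full proof handles two further issues. Adaptive weights can steer the accumulated noise, which we control by a convexity argument. An algorithm that keeps its historical minimum could also fix a low value before the chain is well sampled, which we exclude by comparison with a second MDP.

## 5 Conclusion

With unweighted regression, the best possible horizon dependence of least-squares optimism is $H^4$, whatever the bonus. LSVI-UCB++ reaches $H^3$ through its weights, and pays an additive $d^6H^5$ for them when the gap is at most $1/d$.

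Several questions remain. We do not know the optimal powers of $\rho$ and $\gamma$, and our bounds for unweighted algorithms do not match in $d$. Our instances also use a prescribed sequence of initial states, whereas the lower bounds of Zhang et al. (2026) use a single initial state.

---

Appendix A discusses related work. Appendix B contains the construction and lemmas shared by the lower bounds. Appendices C–F prove the four theorems.

## A Related Work

**Variance-weighted regression.** The inefficiency of ordinary least squares under unequal variances is classical (Aitken, 1935). Weighted regression underlies the sharp upper bounds of Zhou et al. (2021), He et al. (2023), Agarwal et al. (2023) and Kitamura et al. (2023), and the recent variance-dependent bounds of Zhao et al. (2026). These papers show that weighting is sufficient. We know of no earlier regret lower bound showing that a bonus cannot substitute for it, or that the lower-order term of LSVI-UCB++ is incurred.

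**Lower bounds for optimism.** Lattimore and Szepesvári (2017) show that optimism is not instance-optimal in linear bandits. Simchowitz and Jamieson (2019) and Dann et al. (2021) give related results for tabular MDPs. Osband and Van Roy (2017) use chains to illustrate how bonuses accumulate over the horizon, an effect that we also use.

The closest work is Zhang et al. (2026). From it we take the algorithm class, the waiting state, and the combination of unreachable probe states with a testing argument in Lemma D.1. Theorem 3.4 is a short application of its first-positive-gap decomposition, which has a precedent in Dann et al. (2021).

## B Auxiliary Lemmas

**The common construction.** There are two actions, states $g,o,y,x_1,\dots,x_m$, and $m$ chains specified later. Except at the $x_i$, both actions have the same feature, so we omit the action. Symbols $e_\bullet$ denote distinct basis vectors.

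- The features are $\phi(g)=e_g$, $\phi(o)=e_o$ and $\phi(y)=\phi(x_i,1)=e_y$. Action 2 at $x_i$ has the feature of a state of chain $i$.
- The coordinate of $\theta_h$ indexed by $e_g$ is $\delta_g$. Those indexed by $e_o$ and $e_y$ are $\delta_o$.
- The rewards are $r_h=\phi^\top(e_g+\Delta\,\mathbb I[h=1]\,e_y)$, except in Appendix F.

Every coordinate of $\theta_h$ will be a probability measure or zero, so $\|\theta_h(B)\|_2\le\sqrt d$. In each hard instance the chains have the same value as $o$. Hence the only positive gaps are $\Delta_1(x_i,2)=\Delta$. We write $K_0=K_0(\Delta)$.

**Lemma B.1.** *If calibration holds at all updates up to $u$, then every candidate computed so far is at least $Q_h^\star$.*

*Proof.* Use backward induction on $h$. Under either rule in item 5, the hypothesis gives $V_{v,h+1}\ge V^\star_{h+1}$ for all updates $v\le u$. Hence $\widehat{\mathcal B}_{v,h}+b_{v,h}\ge\mathcal B_hV_{v,h+1}\ge Q_h^\star$. Also $H\ge Q_h^\star$. ∎

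**Lemma B.2.** *Suppose the first $K_0$ episodes start at $y$. Let $k>K_0$ and $u=u(k)$. Then $u\ge1$, and on $\mathcal E$, for $h\ge2$,*
$$|\mathrm{err}_{u,h}(o)|\le\frac\Delta{2H},\qquad V_{u,h}(o)\le V_h^\star(o)+\Delta,\qquad Q_{u,1}(x_i,1)\le Q_1^\star(x_i,1)+\Delta.$$
*If $K_0$ episodes before $k$ start at $g$, then also $|\mathrm{err}_{u,h}(g)|\le\Delta/(2H)$.*

*Proof.* If $u=0$, item 2 gives $\lambda+\alpha_-K_0\le\kappa\lambda$, which is false. If a basis vector $e$ was sampled $K_0$ times at step $h$ before episode $k$, then $\Lambda_{u,h}\succeq(\alpha_-K_0/\kappa)ee^\top$. Its bonus, and hence its error, is at most $\beta\sqrt{\kappa/(\alpha_-K_0)}\le\Delta/(2H)$. So at each step along the path $y,o,o,\dots$, the maintained value exceeds its Bellman backup by at most $\Delta/H$. Sum over the steps. ∎

In Appendices D and F, chain $i$ is a single state $c_i$ with feature $e_i$ and coordinate measure $\delta_{c_i}$, and all sampled features are one-hot. Put $\omega_{k,h}=\|e_i\|_{\Lambda_{k,h}^{-1}}$, which is nonincreasing in $k$ and at most $\lambda^{-1/2}$. At any pair with feature $e_i$,
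$$R_{k,h}[F]=(1-\lambda\omega_{k,h}^2)F(c_i).\tag{3}$$

**Lemma B.3.** *Consider such a chain with constant reward $r_0$, and an ellipsoidal algorithm. Assume that $r_0=0$ or that rewards are added outside the regression. Let $\epsilon_h\ge0$ and $\ell_h=\sum_{t=h}^H(r_0+\epsilon_t)$. If $\beta\omega_{K,h}\ge2\epsilon_h$ for all $h$ and $\ell_1\le\min\{H,\beta/(2\sqrt\lambda)\}$, then $Q_{u,1}(x_i,2)\ge\ell_1$ at every update.*

*Proof.* We show by backward induction that all step-$h$ candidates at feature $e_i$ are at least $\ell_h$. Write $\omega=\omega_{u,h}$. By (3) and $\lambda\omega^2\le\sqrt\lambda\,\omega$, the candidate before truncation is at least
$$r_0+(1-\lambda\omega^2)\ell_{h+1}+\beta\omega\ge r_0+\ell_{h+1}+\beta\omega/2\ge\ell_h.$$
Truncation at $H\ge\ell_h$ preserves the bound. ∎

## C Proof of Theorem 3.2

### C.1 The Hard Instance

Let $m=\lfloor(d-4)/2\rfloor\ge d/5$. Chain $i$ has states $c_i^+,c_i^-$ with features $e_i^+,e_i^-$. Both coordinates carry the uniform measure on $\{c_i^+,c_i^-\}$. Set $\phi(x_i,2)=e_i^+$.

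Add states $z_1,\dots,z_m$ with the unit-norm features
$$\phi(z_i)=\tfrac12\big(e_g+e_o+e_i^+-e_i^-\big).$$
The two chain measures cancel, so $z_i$ moves to $g$ or $o$ with probability $1/2$ each. Finally, add a waiting state $w$ with feature $e_w$. It moves to each $z_i$ with probability $1/(mH)$ and otherwise stays at $w$.

Define
$$N=\Big\lfloor\Big(\frac{H^2}{38400\rho^2\Delta}\Big)^2\Big\rfloor,\qquad n=\lceil\rho N\rceil,\qquad n_0=\Big\lfloor\frac H{192\Delta}\Big\rfloor,\qquad H_1=\lfloor H/2\rfloor .$$
For suitable $c$ and $C$, the hypotheses imply
$$N,n_0\ge512,\qquad \alpha_-N\ge\lambda,\qquad\alpha_-n_0\ge12\lambda H.\tag{4}$$

The initial states are, in order, $K_0$ copies of $y$, $K_0$ copies of $g$, $2mHN$ copies of $w$, and $n$ copies of each $x_i$. These fit within $K$ episodes, and the remaining episodes start at $y$. Chain $i$ is entered only from $x_i$, so it is traversed at most $n$ times.

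Fix $i$. We show that, with probability at least $1/2$, all $n$ episodes starting at $x_i$ choose action 2. By (1), the expected regret is then at least $mn\Delta/2\ge cdH^4/(\rho^3\Delta)$, as claimed.

Call an update *early* if chain $i$ has been traversed fewer than $n_0$ times before it, and *late* otherwise. Every late update comes after all visits to $z_i$.

### C.2 Probability Events

**Lemma C.1 (Early updates).** *With probability at least $7/8$, all early candidates at the features $e_i^\pm$ and steps $h\le H_1$ are at least $6\Delta$.*

*Proof.* Define a second MDP by changing both coordinates $e_i^\pm$ at step $H_1$. They now jump to $g$ with probability $p=6\Delta/(H-H_1)\le12\Delta/H$ and otherwise behave as before. The two measures still cancel at $z_i$. In this MDP, $Q_h^\star=6\Delta$ at the features $e_i^\pm$ for $h\le H_1$. By Lemma B.1, all the corresponding candidates are at least $6\Delta$ with probability at least $15/16$.

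Couple the two runs so that they agree until the first jump. A jump occurs in the first $n_0$ traversals with probability at most $n_0p\le1/16$. If none occurs, the early updates of the two runs coincide. ∎

Let $N_h$ be the number of visits to $z_i$ at step $h$. For such a visit in episode $k$, let $\xi_{k,h}=1$ if the next state is $g$, and $\xi_{k,h}=-1$ otherwise. Summing over these visits, define
$$X_h=\sum_k\alpha_{k,h}\xi_{k,h}.$$

Generate in advance the path of each $w$-episode until it leaves $w$. Also generate, for every $j\ge1$, the signs of the states visited in the $j$th traversal of chain $i$. Let $\mathcal G$ be the $\sigma$-field of these variables.

Call a step $h$ *regular* if all of the following hold:

- $h$ is even and $h\le H_1$;
- $N/2\le N_h\le3N$;
- for every $t\ge n_0$, each sign occurs at step $h$ in at least $t/4$ of the first $t$ traversals.

The set $\mathcal R$ of regular steps is $\mathcal G$-measurable.

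**Lemma C.2 (Accumulated noise).** *With probability at least $7/8$, $\sum_{h\in\mathcal R}|X_h|\ge\alpha_-H\sqrt N/50$.*

*Proof.* For $2\le h\le H_1$, a $w$-episode is at $z_i$ at step $h$ with probability $(1-1/H)^{h-2}/(mH)$. So $N_h$ is binomial with mean in $[N,2N]$. By Chebyshev's and Hoeffding's inequalities and (4), an even step $h\le H_1$ fails to be regular with probability at most
$$\frac8N+\sum_{t\ge n_0}2e^{-t/8}\le\frac1{32}.$$
There are at least $H/5$ such steps. By Markov's inequality, $|\mathcal R|\ge H/10$ with probability at least $15/16$.

Now condition on $\mathcal G$. Each $\xi_{k,h}$ is still a fair coin given the past and $\alpha_{k,h}$. Let $S_t$ be a simple random walk and let $\Phi_t(x)=\mathbb E|x+\alpha_-S_t|$. This function is convex and 1-Lipschitz. For $\alpha\ge\alpha_-$, convexity gives
$$\tfrac12\Phi_{t-1}(x+\alpha)+\tfrac12\Phi_{t-1}(x-\alpha)\ge\Phi_t(x).$$
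Apply this at each visit, with $x$ the running sum and $t$ the number of visits remaining. We obtain
$$|X_h|\ge\Phi_{N_h}(0)+M_h,$$
where $M_h$ is a sum of $N_h$ martingale differences bounded by $\alpha_+$. All these differences, over all $h$, are orthogonal. By Hölder's inequality, $\mathbb E|S_t|\ge(\mathbb ES_t^2)^{3/2}/(\mathbb ES_t^4)^{1/2}\ge\sqrt{t/3}$. Chebyshev's inequality now gives, with conditional probability at least $15/16$,
$$\sum_{h\in\mathcal R}|X_h|\ge|\mathcal R|\,\alpha_-\sqrt{N/6}-4\alpha_+\sqrt{3N|\mathcal R|}.$$
When $|\mathcal R|\ge H/10\ge1152\rho^2$, the second term is at most half of the first. The claim follows since $20\sqrt6<50$. ∎

### C.3 The Contaminated Regression

Let $\varsigma_h\in\{+,-\}$ be the sign of $X_h$, chosen arbitrarily if $X_h=0$, and put
$$\Pi_h=\frac{H|X_h|}{96\rho^2\alpha_-N}.$$

**Lemma C.3.** *Assume $\mathcal E$. Let $u$ be a late update, $h\in\mathcal R$ and $0\le L\le3\Delta$. If $V_{u,h+1}\ge L$ at both $c_i^+$ and $c_i^-$, then*
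$$\widehat{\mathcal B}_{u,h}(c_i^{\varsigma_h})\ge L+\Pi_h-\frac{2\Delta}H .$$

*Proof.* Write $q_\pm=\widehat{\mathcal B}_{u,h}(c_i^\pm)$. These are the regression coefficients of $e_i^\pm$. Put
$$G=V_{u,h+1}(g)-V_{u,h+1}(o),\qquad\nu=\tfrac12\big(\mathrm{err}_{u,h}(g)+\mathrm{err}_{u,h}(o)\big).$$
Lemmas B.1 and B.2 give $G\ge H-h-\Delta\ge H/4$ and $|\nu|\le\Delta/(2H)$. Under either reward convention, the fitted value minus the target at a visit to $z_i$ equals
$$\nu+\tfrac12(q_+-q_-)-\tfrac12G\xi_{k,h}.$$

Let $A_\pm$ be $\lambda$ plus the total weight of the step-$h$ samples at $c_i^\pm$. Let $T_\pm$ be the weighted sum of their targets. Let $W$ be one quarter of the total weight of the step-$h$ samples at $z_i$. No other step-$h$ sample involves $e_i^\pm$, so the two normal equations are
$$A_+q_++W(q_+-q_-)=T_++F,\qquad A_-q_--W(q_+-q_-)=T_--F,$$
where $F=GX_h/4-2W\nu$.

Suppose $\varsigma_h=+$. The other case follows by exchanging the signs and replacing $F$ by $-F$. Solving the equations gives
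$$q_+=\frac{(A_-+W)T_++WT_-}{A_+A_-+W(A_++A_-)}+\frac{F}{A_++W(1+A_+/A_-)}.\tag{5}$$

The first term of (5) is a convex combination of $T_+/A_+$ and $T_-/A_-$. Regularity and (4) give $A_\pm\ge\alpha_-n_0/4\ge3\lambda H$. Therefore
$$T_\pm/A_\pm\ge L(1-\lambda/A_\pm)\ge L-\Delta/H.$$

For the second term, regularity gives $A_+/A_-\le3\rho$ and $W\le3\alpha_+N/4$. Its denominator is thus at least $W$ and at most
$$\lambda+\alpha_+n+3\rho\alpha_+N\le6\rho^2\alpha_-N.$$
So the second term is at least $\Pi_h-2|\nu|\ge\Pi_h-\Delta/H$. ∎

### C.4 Completion of the Proof

The event $\mathcal E$ and the events of Lemmas C.1 and C.2 hold together with probability at least $11/16$. Work on their intersection. By the choice of $N$,
$$\sum_{h\in\mathcal R}\Big(\Pi_h-\frac{2\Delta}H\Big)\ge\frac{H^2}{4800\rho^2\sqrt N}-2\Delta\ge6\Delta .$$
We can therefore choose $\epsilon_h\ge0$ with sum $6\Delta$, such that $\epsilon_h>0$ implies $h\in\mathcal R$ and $\epsilon_h\le\Pi_h-2\Delta/H$. Put $L_h=\frac12\sum_{t\ge h}\epsilon_t$. We claim that at every update, each step-$h$ candidate at feature $e_i^\varsigma$ is at least
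$$L_{h+1}+\epsilon_h\,\mathbb I[\varsigma=\varsigma_h].\tag{6}$$

For $h>H_1$, this bound is zero and follows from Lemma B.1. Let $h\le H_1$ and assume the claim at step $h+1$. It then holds for the maintained values under either rule. Their average over $c_i^+$ and $c_i^-$ is at least $L_{h+2}+\epsilon_{h+1}/2=L_{h+1}$. By calibration, the step-$h$ candidates at both features are at least $L_{h+1}$.

It remains to treat $\varsigma=\varsigma_h$ when $\epsilon_h>0$. For an early update, Lemma C.1 applies, because (6) is at most $6\Delta$. For a late update, note that $h+1$ is odd, so $\epsilon_{h+1}=0$ and both continuation values are at least $L_{h+1}$. Lemma C.3 and $b_{u,h}\ge0$ then give (6). This completes the induction.

At $h=1$ we obtain $Q_{u,1}(x_i,2)\ge L_2=3\Delta$. In every episode starting at $x_i$, Lemma B.2 gives $Q_{u(k),1}(x_i,1)\le2\Delta$. All $n$ of these episodes therefore choose action 2. ∎

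## D Proof of Theorem 3.3

**The hard instance.** Let $m=d-3$ and use the single-state chains $c_i$ with zero reward. For each nonempty $I\subseteq[m]$, add a probe state $z_I$ with feature $|I|^{-1}\sum_{i\in I}e_i$. The probes are never visited. Define
$$N=\Big\lfloor\frac{mH^4}{15360^2\kappa\gamma\Delta^2}\Big\rfloor\ge1,\qquad D_\star=\frac{320^2\kappa\beta^2N}{mH^2}.$$
The first $K_0$ episodes start at $y$, then $N$ episodes start at each $x_i$, and the rest start at $y$.

**Lemma D.1.** *Fix $2\le h\le H/2$. Let $\psi_1,\dots,\psi_{K-1}\in\{e_o,e_1,\dots,e_m\}$ begin with $K_0$ copies of $e_o$ and contain each $e_i$ at most $N$ times. Put*
$$\bar D_i=\lambda+\sum_{k:\psi_k=e_i}f_h(\psi_1,\dots,\psi_k).$$
*Then the set $J=\{i:\bar D_i>D_\star\}$ has fewer than $m/4$ elements.*

*Proof.* Suppose $|J|\ge m/4$. Let $t=(200N)^{-1/2}$ and draw $\sigma$ uniformly from $\{-1,1\}^m$. Modify the MDP at step $h$ only, so that $e_i$ leads to $g$ with probability $1/2+\sigma_it$ and to $o$ otherwise. Start episode $k$ at $c_i$ if $\psi_k=e_i$, and at $y$ otherwise. The step-$h$ features are then exactly $\psi_1,\dots,\psi_{K-1}$.

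Let $u=u(K)$. Estimate $\sigma_i$ by the sign of
$$\widehat{\mathcal B}_{u,h}(c_i)-\tfrac12\big(V_{u,h+1}(g)+V_{u,h+1}(o)\big).$$
Flipping $\sigma_i$ changes the law of the run by at most $16Nt^2$ in relative entropy. By Pinsker's inequality, each estimate is wrong with probability at least $2/5$. Hence, with probability at least $1/5$, at least a quarter of the estimates in $J$ are wrong. Since $1/5>1/16$, this happens at some outcome in $\mathcal E$. Fix that outcome.

Lemmas B.1 and B.2 give $V_{u,h+1}(g)-V_{u,h+1}(o)\ge H/4$. Each wrong estimate therefore has $|\mathrm{err}_{u,h}(c_i)|\ge Ht/4$. Choose a set $I\subseteq J$ of at least $m/32$ wrong indices whose errors have the same sign. The matrix $\Lambda_{u,h}$ is diagonal, and its entries on $I$ exceed $D_\star/\kappa$. By linearity and calibration at $z_I$,
$$\frac{Ht}4\le|\mathrm{err}_{u,h}(z_I)|<\beta\sqrt{\frac{\kappa}{|I|D_\star}}\le\beta\sqrt{\frac{32\kappa}{mD_\star}}=\frac{Ht}4,$$
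a contradiction. ∎

**Completion of the proof.** Return to the unmodified instance and fix an outcome in $\mathcal E$. The feature $e_g$ is never sampled, so $|\mathrm{err}_{u,1}(g)|\ge V_{u,2}(g)\ge H-1$ at any update. Calibration gives $\beta/\sqrt\lambda\ge H-1\ge6\Delta$.

For each $2\le h\le H/2$, apply Lemma D.1 to the realized step-$h$ features. Since the weights are at most $\gamma f_h$, more than $3m/4$ chains satisfy
$$\beta\|e_i\|_{\Lambda_{K,h}^{-1}}\ge\frac{\beta}{\sqrt{\gamma D_\star}}\ge\frac{48\Delta}H.\tag{7}$$
There are at least $H/4$ such steps. By averaging, at least $m/2$ chains satisfy (7) at $H/8$ or more steps.

For each such chain, divide $3\Delta$ equally among these steps to define $\epsilon_h\le24\Delta/H$, and set $\epsilon_h=0$ elsewhere. Lemma B.3 gives $Q_{u,1}(x_i,2)\ge3\Delta$, while Lemma B.2 bounds the score of action 1 by $2\Delta$. So all $N$ episodes starting at $x_i$ choose action 2. By (1),
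$$\mathbb E[\mathrm{Regret}]\ge\frac{15}{16}\cdot\frac m2N\Delta\ge c\,\frac{d^2H^4}{\kappa\gamma\Delta}.\qquad∎$$

## E Proof of Theorem 3.4

Let $\tau$ be the first step of episode $k$ with a positive gap. Put $Y_k=(V_\tau^\star-V_\tau^{\pi^k})(s_\tau^k)$, and $Y_k=0$ if there is no such step. The gaps before $\tau$ vanish, and the conditional expectation of the remaining ones is $Y_k$. So (1) gives $\mathbb E[\mathrm{Regret}]=\sum_k\mathbb EY_k$. Each $Y_k$ is zero or at least $\Delta_{\min}$, and hence $Y_k\le Y_k^2/\Delta_{\min}$.

Let $\mathcal E_k\supseteq\mathcal E$ be the event that calibration holds at all updates up to $k$. It is determined before the first action of episode $k$. Put $u=u(k)$ and $\zeta_{k,h}=\beta\sqrt\kappa\,\|\phi_{k,h}\|_{\Lambda_{k,h}^{-1}}$. On $\mathcal E_k$,
$$V_{u,h}(s_h^k)\le\mathcal B_hV_{u,h+1}(s_h^k,a_h^k)+2\zeta_{k,h}.$$
For $u\ge1$ this follows from calibration and item 2. For $u=0$, the identity $\langle\phi,\theta_h(\mathcal S)\rangle=1$ gives $\|\phi\|_2\ge d^{-1/2}$. Then $\zeta_{k,h}\ge H$, and the inequality is trivial.

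Let $\mathcal F_{k,t}$ be the history through the action at step $t$. On $\mathcal E_k\cap\{\tau=t\}$, optimism and telescoping give $Y_k\le2\,\mathbb E[\sum_{h\ge t}\zeta_{k,h}\mid\mathcal F_{k,t}]$. Square this, apply Jensen's and the Cauchy–Schwarz inequalities, and sum over $t$:
$$\mathbb E\big[Y_k\mathbb I[\mathcal E_k]\big]\le\frac{4H}{\Delta_{\min}}\,\mathbb E\sum_{h=1}^H\zeta_{k,h}^2 .$$

It remains to apply the elliptical potential argument (Abbasi-Yadkori et al., 2011). Fix $h$, let $\bar\Lambda_k=\lambda I+\alpha_-\sum_{\ell<k}\phi_{\ell,h}\phi_{\ell,h}^\top\preceq\Lambda_{k,h}$, and put $v_k=\alpha_-\|\phi_{k,h}\|^2_{\bar\Lambda_k^{-1}}\le\alpha_-/\lambda$. Since $v\le(1+v)\log(1+v)$ and $\det\bar\Lambda_{k+1}=(1+v_k)\det\bar\Lambda_k$,
$$\sum_{k=1}^K\zeta_{k,h}^2\le\kappa\beta^2\Big(\frac1{\alpha_-}+\frac1\lambda\Big)d\log\Big(1+\frac{\alpha_-K}{\lambda d}\Big).$$
Sum over $h$. The complements of the events $\mathcal E_k$ contribute at most $HK\,\mathbb P(\mathcal E^c)\le1$. The two special cases follow from the parameters in Section 3.1. ∎

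## F Proof of Theorem 3.5

**Upper bound.** Theorem 3.1 of Zhang et al. (2026) states that $\mathbb E[\mathrm{Regret}]\le C\iota^3(d^2H^3/\Delta+d^6H^5)$. Use this when $\Delta\le1/d$, and use Theorem 3.4 otherwise.

**The hard instance.** Delete $g$ from the common construction and use $m=d-2$ single-state chains. Let every reward be $1/2$, except that feature $e_y$ earns $1/2+\Delta$ at step 1. Define
$$\Gamma=d^3H^2,\qquad\varepsilon=\frac{12\Delta}{\beta H(H+1)},\qquad\chi=\min\Big\{\bar\beta\varepsilon,\frac1{2H}\Big\},\qquad N=\Big\lfloor\frac{2\Gamma\chi+1/H}{2\varepsilon^2}\Big\rfloor .$$
Then $\varepsilon^2\le1/2$ and $N\ge1$. The first $K_0$ episodes start at $y$, then $N$ episodes start at each $x_i$, and the rest start at $y$. This fits within the budget because $K_0+mN\le Cd^5H^5\iota^2/\Delta^2$.

All transitions are deterministic, so the analogue of (3) holds at every feature. Since $\lambda=H^{-2}$ and $\omega\le H$, the prediction error for a target in $[0,H]$ is at most $\lambda\omega^2H\le\omega$. All optimistic values lie in $[0,H]$, by backward induction. Thus $\mathcal E$ holds surely, and $V_{k,h}\ge V_h^\star$.

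**Lemma F.1.** *Fix a chain $i$ and write $j=H-h+1$. For all $k\le K$ and $h\in[H]$,*
$$\omega_{k,h}\ge\varepsilon j,\qquad\check V_{k,h}(c_i)\le\frac j2-\frac{\chi j(j+1)}2 .$$

*Proof.* We use induction on $j$. The second inequality holds for $j=0$. Assume it for $j-1$, and write $V=V_{k,h+1}(c_i)$ and $\check V=\check V_{k,h+1}(c_i)$. Since $V\ge V^\star_{h+1}(c_i)=(j-1)/2$, we have $\chi j(j-1)/2\le V-\check V\le H$.

Consider a step-$h$ sample with feature $e_i$, taken when $\omega=\omega_{k,h}\ge\varepsilon j$. Put $q=1-\lambda\omega^2\in[0,1]$. By (3), $\bar{\mathbb V}_{k,h}=(q-q^2)V^2\ge0$. Moreover,
$$q(V-\check V)+2\bar\beta\omega\ge V-\check V+\bar\beta\omega\ge\frac{\chi j(j-1)}2+\chi j\ge\frac{\chi j^2}2 .$$
Since $2\chi j^2\le H$, it follows that $D_{k,h}\ge2\Gamma\chi j^2$. By (2) and $H\ge j^2/H$,
$$\alpha_{k,h}^{-1}\ge j^2(2\Gamma\chi+1/H).\tag{8}$$

Now use induction on $k$. At most $N$ earlier step-$h$ samples have feature $e_i$, and each satisfies (8). Therefore
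$$\omega_{k,h}^{-2}\le\frac1{H^2}+\frac N{j^2(2\Gamma\chi+1/H)}\le\frac1{2\varepsilon^2j^2}+\frac1{2\varepsilon^2j^2},$$
which proves the first inequality.

Hence $\bar\beta\omega_{k,h}\ge\chi j$ for all $k$. At any update, the new pessimistic estimate at $c_i$ is at most
$$\frac12+\check V-\chi j\le\frac j2-\frac{\chi j(j+1)}2.$$
The right side is nonnegative because $\chi(j+1)\le1$. Taking the maximum with zero and with earlier estimates therefore preserves the bound. ∎

**Completion of the proof.** Apply Lemma B.3 with $r_0=1/2$ and $\epsilon_h=\beta\varepsilon(H-h+1)/2$. These numbers sum to $3\Delta$, so $\ell_1=H/2+3\Delta\le H\le\beta/(2\sqrt\lambda)$. Thus action 2 at $x_i$ always scores at least $H/2+3\Delta$. By Lemma B.2, action 1 scores at most $H/2+2\Delta$ after the first $K_0$ episodes.

All $mN$ episodes starting at the states $x_i$ therefore lose $\Delta$. Using $\varepsilon\le12\Delta/(\beta H^2)$,
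$$\mathrm{Regret}=mN\Delta\ge c\left(\frac{d\beta^2H^3}{\Delta}+\min\Big\{d^4H^4\beta\bar\beta,\ \frac{d^4H^5\beta^2}{\Delta}\Big\}\right).$$
Substituting $\beta=\Theta(\sqrt d\,\iota)$ and $\bar\beta=\Theta(d^{3/2}H\iota)$ gives $\mathrm{Regret}\ge c\iota^2\Psi$. ∎
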